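# A Short Proof of the Optimal Knot Formula for the Approximation of Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function on an interval, with known values and slopes at both ends, is to be enclosed between tangents and chords using $n$ further evaluations of the function and of a supergradient. For knots selected from left to right, Guérin, Marcotte and Savard found the smallest area of the enclosure that can be guaranteed, and an optimal first knot. We prove their theorem without case analysis, by comparing every function with a single parabola. The proof also shows that the optimal first knot is unique unless the end data force the function to be linear, and it recovers the known fact that adaption does not improve the worst-case area.

**Key words.** Concave function. Approximation. Adaptive algorithm. Quadrature.

## 1. Introduction

Evaluating the value function of a parametric optimization problem costs one solution of that problem, so the evaluation points, or knots, should be few and well placed. When the function is concave and each evaluation also returns a supergradient, its graph lies above a polygon of chords and below a polygon of tangents. The area between these polygons measures the remaining uncertainty in the $L_1$ norm.

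Guérin, Marcotte and Savard [4] expressed the worst-case minimization of this area, for given end values and end slopes and for knots chosen from left to right, as a dynamic program. They solved it in closed form by induction on the number of knots. Their induction step maximizes over the supergradient, which gives three regions. It then maximizes over the function value, which gives two regimes of four pieces each, and finally minimizes over the knot on each piece. The argument is outlined in [4], where the reader is sent to Guérin's thesis [3] for the details.

The closest earlier results are those of Sonnevend [9] and Novak [6]. They showed that adaption does not reduce the worst-case error for this type of problem, and Sonnevend gave an optimal passive algorithm, that is, one whose knots are fixed in advance. We know these two papers through the account in [4]. The passive knots used below may well be Sonnevend's, and we claim no priority for them or for the equality of the passive and adaptive errors. Rote [7] analyzed several adaptive "sandwich" rules with the optimal rate $\mathcal O(n^{-2})$. The $L_p$ norms with $p>1$, where adaption does help, are treated in [5].

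Our ingredients are classical. One is the parabolic arc tangent to two sides of a triangle, along which the cube root of the area between a chord and its end tangents is additive. This fact underlies affine arc length; see Blaschke [2], and [1,8] for recent accounts. The other is the pairing of the midpoint and trapezoidal rules, familiar from the Hermite–Hadamard inequality. Everything we need is derived below, and no cited result is used in the proof, which consists of two observations:

- On the parabola, the enclosed area is a sum of cubes, and is smallest when the knots are equally spaced in the parameter of the curve.
- At those knots, the midpoint and trapezoidal rules have the same interior weights. It follows that no concave function with the same end data gives a larger area than the parabola.

## 2. Problem definition

Fix real numbers $b<1<a$. Let $F$ be the class of concave functions $f$ on $[0,1]$ with $f(0)=0$ and $f(1)=1$ that have $a$ as a supergradient at $0$ and $b$ as a supergradient at $1$. We put $f'(0)=a$ and $f'(1)=b$. At an interior knot $x$, we write $f'(x)$ for whichever supergradient the oracle returns.

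Given knots $0=x_0<x_1<\dots<x_{n+1}=1$, let $L_f$ be the piecewise linear interpolant of $f$ at these points, and set

$$U_f(t)=\min_{0\le i\le n+1}\{f(x_i)+f'(x_i)(t-x_i)\},\qquad G(f)=\int_0^1\big(U_f(t)-L_f(t)\big)\,dt. \tag{1}$$

The *gap* $G(f)$ is the total area of $n+1$ possibly flat triangles, each bounded by a chord and the tangents at its two ends.

The functions $L_f$ and $U_f$ belong to $F$ and are compatible with the oracle's answers, and every compatible function lies between them. The best $L_1$ error that can be guaranteed from these answers is therefore $G(f)/2$, achieved by $(L_f+U_f)/2$. A factor $1/2$ appears in formula (1) of [4], but the recursion and the theorem there are stated for the full area. We also use the full area.

With no interior knot there is a single triangle. Its vertices are

$$O=(0,0),\qquad P=(p,ap),\qquad T=(1,1),\qquad\text{where } p=\frac{1-b}{a-b}\in(0,1),$$

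and its area is

$$\mathcal E_0(a,b)=\Delta=\frac{(a-1)(1-b)}{2(a-b)}.$$

At a first knot $x$, the possible answers $v=f(x)$, $\mu=f'(x)$ are exactly those with

$$a\ \ge\ \frac vx\ \ge\ \mu\ \ge\ \frac{1-v}{1-x}\ \ge\ b. \tag{2}$$

Concavity makes these conditions necessary, and the broken line through $O$, $(x,v)$, $T$ shows that they are sufficient. They are equivalent to the constraints (2) of [4].

Let $\mathcal E_n(a,b)$ be the optimal worst-case gap when $n$ knots are chosen from left to right, each in the light of the previous answers. The first answer leaves a triangle on the left, which is never refined, and a triangle on the right, which receives the other $n-1$ knots. This gives the recursion of [4]:

$$\mathcal E_n(a,b)=\min_{x\in(0,1)}\mathcal R_n(x), \tag{3}$$

$$\mathcal R_n(x)=\max_{v,\mu}\left\{xv\,\mathcal E_0\Big(\frac xv a,\frac xv\mu\Big)+(1-x)(1-v)\,\mathcal E_{n-1}\Big(\frac{1-x}{1-v}\mu,\frac{1-x}{1-v}b\Big)\right\},$$

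where $v$ and $\mu$ satisfy (2). The scaling factors only bring the two triangles to normalized position. A flat triangle contributes zero. If $v\ge1$, which can happen when $b\le0$, the second term stands for the value of the right-hand subproblem in its original coordinates. Extrema may be read as infima and suprema, since we do not assume that they are attained.

Thus $\mathcal R_n(x)$ is the best bound on the final gap that a left-to-right algorithm with first knot $x$ can guarantee for all $f\in F$ and all choices of supergradients. We can now state the result. Formulas (4) and (5) are Theorem 1 of [4].

**Theorem 1.** *Let $b<1<a$ and $n\ge1$. Then*

$$\mathcal E_n(a,b)=\frac{1}{2(n+1)^2}\,\frac{(a-1)(1-b)}{a-b}, \tag{4}$$

*and the minimum in (3) is attained at*

$$x^*=\frac1{(n+1)^2}\left(1+2n\,\frac{1-b}{a-b}\right) \tag{5}$$

*and nowhere else. The optimal worst-case gap is still given by (4) if the knots may be chosen adaptively in any order, or if they must all be fixed in advance.*

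If $a=1$ or $b=1$, the only admissible function is $f(t)=t$. Every gap is then zero and every knot is optimal, so only uniqueness is lost. The case $a=+\infty$ is covered at the end of the next section.

## 3. Proof of the theorem

Write $m=n+1$, so that the right-hand side of (4) is $\Delta/m^2$.

**The parabola.** For $0\le s\le1$, let

$$\gamma(s)=(X(s),Y(s))=2s(1-s)P+s^2T.$$

Then $X(1/m)=(2np+1)/m^2=x^*$, and

$$\gamma'(s)=2(1-s)P+2s(T-P).$$

Since $P=p\,(1,a)$ and $T-P=(1-p)(1,b)$, we have $X'>0$, and the slope $Y'/X'$ decreases from $a$ to $b$. Hence $\gamma$ traces the graph of a function $g\in F$.

Because $\gamma'$ is affine, the trapezoidal rule integrates it exactly. For $0\le s<s+h\le1$, this says that

$$\gamma(s)+\frac h2\gamma'(s)=\gamma(s+h)-\frac h2\gamma'(s+h). \tag{6}$$

The point (6) is therefore the intersection of the tangents at $\gamma(s)$ and $\gamma(s+h)$. The triangle formed by these tangents and the chord has area

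$$\frac{h^2}{8}\,\big|\det(\gamma'(s),\gamma'(s+h))\big|=\frac{h^2}{8}\cdot4h\,\big|\det(P,T-P)\big|=h^3\Delta. \tag{7}$$

**Lower bound.** Let the oracle answer according to $g$. However the knots were chosen, we can list them as $x_i=X(s_i)$ with $0=s_0<s_1<\dots<s_m=1$. By (7) and two applications of Jensen's inequality to $h\mapsto h^3$,

$$G(g)=\Delta\sum_{i=0}^{n}(s_{i+1}-s_i)^3\ \ge\ \Delta\left[s_1^3+n\Big(\frac{1-s_1}{n}\Big)^3\right]\ \ge\ \frac{\Delta}{m^2}. \tag{8}$$

So no algorithm guarantees a gap below $\Delta/m^2$. The bracket depends only on the leftmost knot, and the last inequality is strict unless $s_1=1/m$. Hence $\mathcal R_n(x)\ge\Delta/m^2$ for every $x$, with strict inequality if $x\ne x^*$.

**Upper bound.** For $i=0,\dots,m$, set

$$x_i=X(i/m),\qquad d_i=\frac{X'(i/m)}{2m}.$$

For these knots, $x_1=x^*$ and, by (7), $G(g)=\Delta/m^2$. We show that $G(f)\le G(g)$ for every $f\in F$.

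By (6), the tangents to $g$ at $x_i$ and $x_{i+1}$ meet at the abscissa $x_i+d_i=x_{i+1}-d_{i+1}$. The intervals

$$I_0=[0,d_0],\qquad I_i=[x_i-d_i,\,x_i+d_i]\quad(1\le i\le n),\qquad I_m=[1-d_m,1]$$

therefore tile $[0,1]$, and on $I_i$ the function $U_g$ is the tangent to $g$ at $x_i$. Also, the $d_i$ form an arithmetic progression, because $X'$ is affine. Thus

$$\frac{x_{i+1}-x_{i-1}}2=\frac{d_{i-1}+2d_i+d_{i+1}}2=2d_i\qquad(1\le i\le n). \tag{9}$$

Put $e_i=f(x_i)-g(x_i)$. By the definition of $U_f$,

$$U_f(t)-U_g(t)\le e_i+\big(f'(x_i)-g'(x_i)\big)(t-x_i)\qquad(t\in I_i).$$

For $i=0$ and $i=m$ the right-hand side is zero, since $f$ and $g$ have the same end data. For the other $i$, its integral over $I_i$ is $2d_ie_i$, since $x_i$ is the midpoint of $I_i$. Summing and using (9), we obtain

$$\int_0^1(U_f-U_g)\,dt\ \le\ \sum_{i=1}^n2d_ie_i\ =\ \sum_{i=1}^n\frac{x_{i+1}-x_{i-1}}2\,e_i\ =\ \int_0^1(L_f-L_g)\,dt.$$

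The last equality is the trapezoidal rule, which is exact for the piecewise linear function $L_f-L_g$. Rearranging gives $G(f)\le G(g)=\Delta/m^2$.

These knots are fixed in advance and can be evaluated from left to right, starting at $x^*$. Hence $\mathcal R_n(x^*)\le\Delta/m^2$. Together with the lower bound, this proves every assertion of the theorem. ∎

When no slope is known at the origin, that is, when $a=+\infty$, take $p=0$ and $P=(0,1-b)$, and omit the index $i=0$ from the minimum in (1). Then $X(s)=s^2$, the slope $Y'/X'$ decreases from $+\infty$ to $b$, and $I_0$ is a single point. The same proof applies, with $\Delta=(1-b)/2$. For $b=0$ it gives the value $1/(2(n+1)^2)$ noted in [4] for increasing concave functions.

## 4. Numerical example

The cancellation behind the upper bound can be checked by hand. Take $a=3$, $b=0$ and $n=2$, so that $p=\Delta=1/3$. The knots are $x_1=x^*=7/27$ and $x_2=16/27$, and the intervals $I_0,\dots,I_3$ are separated by the points $3/27$, $11/27$ and $21/27$. For any $f\in F$, integrating one tangent over each interval and then applying the trapezoidal rule gives

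$$\int_0^1U_f\,dt\le\frac{8f(x_1)+10f(x_2)}{27}+\frac{13}{54},\qquad \int_0^1L_f\,dt=\frac{8f(x_1)+10f(x_2)}{27}+\frac{11}{54}.$$

The unknown supergradients do not appear, and the unknown values cancel on subtraction. What remains is $G(f)\le1/27=\mathcal E_2(3,0)$.

The equality of the passive and adaptive guarantees concerns only the worst case. Algorithm DYN of [4] applies (5) anew to the remaining triangle after each answer. By (3) it keeps the guarantee (4), and in the experiments reported in [4] its average error was smaller than that of Sonnevend's passive algorithm.
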